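# The Dimensionality Reduction Principle with Many Predictors: Sample Sizes for Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone (1986) showed that the best additive approximation $f^*$ to a response function can be estimated at the univariate rate when the number $J$ of predictors is fixed. Here the joint dependence on $J$ and the sample size $n$ is determined for his five exponential families. The assumptions, with constants free of $J$, are that changing one predictor changes the design density by a bounded factor, that the response function and the second moment of the response are bounded, and that the components of $f^*$ have smoothness $p>1/2$. The response function need not be additive. The error of an additive estimate is its loss of expected log-likelihood. When the constants in the assumptions are large enough, the minimax error is, up to logarithmic factors and truncation at one,
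$$Jn^{-2p/(2p+1)}+J^2/n$$
for the normal and probit families, and
$$Jn^{-2p/(2p+1)}+\min\{J^2/n,\ (J/n)^{2/3}\}$$
for the logit family. Constrained maximum likelihood attains these rates. For the Poisson and gamma families, a sample of size exponential in $J$ is necessary and sufficient. For the logit family, a bound polynomial in $J$ is also obtained with no assumption on the binary response.

*Key words and phrases.* Additivity, curse of dimensionality, exponential family, maximum likelihood, minimax rate, misspecification.

## 1. Introduction

Let $X=(X_1,\dots,X_J)$ be a vector of predictors, let $Y$ be a response, and let $f$ be the regression function of $Y$ on $X$, expressed on the scale of a link function. A generalized additive model summarizes $f$ by the additive function $f^*$ of greatest expected log-likelihood. Stone (1985) proposed that such a summary should be as easy to estimate as a function of one variable. Stone (1986) proved this *dimensionality reduction principle* for a class of exponential families that includes the normal, logit, probit, Poisson and gamma. If the components of $f^*$ have smoothness $p$, the squared error is of order $n^{-2p/(2p+1)}$ for every fixed $J$.

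The purpose of the principle is to escape sample sizes that are exponential in $J$. A theorem for fixed $J$ does not say whether this has been achieved, because its constants may themselves be exponential. In Stone's argument they depend on the ratio of the largest to the smallest value of the joint density of $X$, which is exponential in $J$ even for independent predictors with a common nonuniform distribution. They also depend on the curvature of the log-likelihood over the range of $f^*$. That range can have length of order $J$, and the logistic curvature is then exponentially small.

This paper determines the dependence on $J$. The density assumption is replaced by one that is equivalent to it for fixed $J$ but allows strong dependence as $J$ grows. The bounds on $f$ and on the individual components of $f^*$ are held fixed. Under these conditions the five families, which behave alike for fixed $J$, fall into three groups. In the worst case, the sample size needed for an additive estimate to come within a small constant of the expected log-likelihood of $f^*$ is, up to logarithmic factors,
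$$J^{1+1/(2p)}\ \ \text{(logit)},\qquad J^2\ \ \text{(normal, probit)},\qquad e^{\Theta(J)}\ \ \text{(Poisson, gamma)}.$$
Thus, in this setting, additivity removes the curse of dimensionality for three of the families and does not remove it for the other two.

## 2. Statement of results

The log-likelihood of one observation is $b_1(\eta)y+b_2(\eta)$, and the corresponding mean is $b_3(\eta)=-b_2'(\eta)/b_1'(\eta)$. The families are the five examples of Stone (1986), with their fixed parameters set to one. The convex function $\Psi$ records the growth of the negative log-likelihood, and $\Phi$ is the standard normal distribution function.

| Example | $b_1$ | $b_2$ | $b_3$ | $\Psi$ |
|---|---|---|---|---|
| 1. Normal | $\eta$ | $-\eta^2/2$ | $\eta$ | $1+\eta^2$ |
| 2. Logit | $\eta$ | $-\log(1+e^\eta)$ | $e^\eta/(1+e^\eta)$ | $1+\lvert\eta\rvert$ |
| 3. Probit | $\log[\Phi/(1-\Phi)]$ | $\log(1-\Phi)$ | $\Phi$ | $1+\eta^2$ |
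| 4. Poisson | $\eta$ | $-e^\eta$ | $e^\eta$ | $1+\lvert\eta\rvert+e^\eta$ |
| 5. Gamma | $-e^{-\eta}$ | $-\eta$ | $e^\eta$ | $1+\lvert\eta\rvert+e^{-\eta}$ |

Fix $M\ge1$ and $p=q+\alpha>1/2$, where $q\ge0$ is an integer and $0<\alpha\le1$. Set $r=p/(2p+1)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the family, $p$ and $M$, and never on $J$, $n$ or the distribution of $(X,Y)$. A *section* of a function on $[0,1]^J$ is the function on $[0,1]$ obtained by fixing all coordinates but one.

**Condition 1.** $X$ has a positive density $g$ on $[0,1]^J$, and $g(x)\le Mg(x')$ whenever $x$ and $x'$ differ in only one coordinate.

It follows that $M^{-J}\le g\le M^J$. It also follows that the conditional density of any predictor, given any set of the others, lies between $1/M$ and $M$. The condition holds uniformly in $J$ for independent predictors and for Markov chains whose one-step densities are bounded above and below. It holds for Markov random fields with bounded total interaction at each site, and it is preserved by arbitrary mixtures. It allows the covariance matrix of $X$ to have eigenvalues of order $1/J$ or of order $J$.

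**Condition 2.** $EY^2\le M$. In Examples 2 and 3, $Y\in\{0,1\}$. In Examples 4 and 5, $Y\ge0$.

**Condition 3.** $E(Y\mid X=x)=\mu(x)=b_3(f(x))$, where $|f|\le M$.

Let $\mathscr A$ be the space of bounded measurable functions
$$a(x)=a_0+\sum_1^J a_j(x_j),\qquad \int_0^1a_j=0,$$
and set $\Lambda(a)=E[b_1(a(X))Y+b_2(a(X))]$. Under Conditions 1 and 3, Theorem 1 of Stone (1986) shows that $\Lambda$ has an essentially unique maximizer $f^*$ in $\mathscr A$. The error of $a\in\mathscr A$ is
$$\Delta(a)=\Lambda(f^*)-\Lambda(a).$$

For a function $h$ on $[0,1]$, let $\|h\|_{(p)}$ be the sum of $\max_{k\le q}\|h^{(k)}\|_\infty$ and the Hölder seminorm of $h^{(q)}$ with exponent $\alpha$. Let $\mathscr H$ be the set of $h$ with $\int h=0$ and $\|h\|_{(p)}\le M$.

**Condition 4.** $f_j^*\in\mathscr H$ for $1\le j\le J$.

The first theorem shows that a bound of this kind, uniform in $J$, is inherited from $f$ and $g$.

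**Theorem 1.** *In any of Examples 1–5, suppose that Conditions 1 and 3 hold. Then $\|f_j^*\|_\infty\le C$ for $1\le j\le J$, and $\|f^*\|_\infty\le CJ$. Suppose also that every section $h$ of $f$ satisfies $\|h\|_{(p)}\le M$, and that every section $h$ of $g$ satisfies $\|h\|_{(p)}\le M\inf h$. Then each $f_j^*$ has a version with $\|f_j^*\|_{(p)}\le C$.*

Lemma 5 below shows that $\|f^*\|_\infty$ can be of order $J$, although $f$ is bounded.

Let $\mathscr F$ be the set of $a\in\mathscr A$ with $|a_0|\le M(J+1)$ and $a_j\in\mathscr H$ for all $j$. This set is convex and compact, and its members are bounded by $3MJ$. Under Conditions 1, 3 and 4 it contains $f^*$, since $f^*$ can be neither everywhere above $M$ nor everywhere below $-M$. Given a random sample of size $n\ge3$, let $\hat f_n$ maximize the log-likelihood over $\mathscr F$. Set
$$
\rho(n,J)=\begin{cases}Jn^{-2r}+J^2/n&\text{in Examples 1 and 3},\\[2pt]
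Jn^{-2r}+\min\{J^2/n,\ (J/n)^{2/3}\}&\text{in Example 2}.\end{cases}
$$

**Theorem 2.** *In Example 1, 2 or 3, suppose that Conditions 1–4 hold. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, $p$ and $M$, such that*
$$\Pr\big(\Delta(\hat f_n)>s\big)\le\varepsilon\qquad\text{whenever}\quad s=C_\varepsilon\,\rho(n,J)\log^8n\le1 .$$
*Moreover, $\int_0^1(\hat f_{nj}-f_j^*)^2\le C\Delta(\hat f_n)$ for every $j$.*

The zero function always has $\Delta(0)\le C$, which covers the case $s>1$. Let $\rho_-$ be the same as $\rho$, except that in Example 2 the term $J^2/n$ is replaced by $J^2/(n\log n)$.

**Theorem 3.** *There is an $M_0$, depending only on $p$, such that the following holds in Examples 1–3 for $M\ge M_0$. For all $J\ge1$ and $n\ge3$, and every estimate $\tilde f_n$ with values in $\mathscr A$, there is a distribution satisfying Conditions 1–4 under which*
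$$\Pr\big(\Delta(\tilde f_n)\ge c\min\{1,\rho_-(n,J)\}\big)\ge1/4 .$$

In Examples 1–3, therefore, the minimax error is $J$ times the univariate error for $J\le n^{1/(2p+1)}$, apart from logarithmic factors. Since $\min\{J^2/n,(J/n)^{2/3}\}\le Jn^{-3/4}$, the logit family with $p\le3/2$ retains this property until the error reaches one.

**Theorem 4.** *Consider Example 4 or 5.*

*(i) Under Conditions 1–4, $\Pr(\Delta(\hat f_n)>C_\varepsilon e^{CJ}n^{-2r})\le\varepsilon$.*

*(ii) Let $M\ge M_0$ and $n\le ce^{cJ}$. For every estimate $\tilde f_n$ with values in $\mathscr A$ there is a distribution satisfying Conditions 1–4 under which $\Pr(\Delta(\tilde f_n)\ge c)\ge1/4$. Likewise, for every estimate $\tilde h_n$ of the single component $f_1^*$ there is such a distribution under which $\Pr(\int_0^1|\tilde h_n-f_1^*|\ge c)\ge1/4$.*

In the distributions used for the lower bounds, $Y$ given $X$ belongs to the exponential family and $f$ is not additive. The predictors are dependent, except in the construction for the term $Jn^{-2r}$.

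Condition 3 excludes a correctly specified logistic model in which all $J$ components have unit size. The last theorem covers that case and every other binary response.

**Theorem 5.** *In Example 2, suppose only that Condition 1 holds and $Y\in\{0,1\}$. Then*
$$\Pr\Big(\max_{\mathscr F}\Lambda-\Lambda(\hat f_n)>s\Big)\le\varepsilon\qquad\text{whenever}\quad s=C_\varepsilon\big[\rho(n,J)+J^{3/2}/n\big]\log^8n\le1 .$$

The extra term is dominated by $\rho$ if $p\le1$ or $J\le n^{2/5}$. In those cases, for $M\ge M_0$, Theorem 3 shows that the bound is optimal up to logarithmic factors. Whether the term is needed otherwise is left open. The power of $\log n$ has not been optimized.

Additive models with many predictors have mostly been studied under correct specification and sparsity. Raskutti, Wainwright and Yu (2012) found the minimax rates for Gaussian regression. They also showed that a uniform bound on the whole additive function is a real restriction, which can change the rate. Meier, van de Geer and Bühlmann (2009) and Tan and Zhang (2019) obtained fast rates under compatibility conditions. Haris, Simon and Shojaie (2022) did so for general losses, assuming also a margin condition on the loss. Ferrere, Gamboa and Loubes (2026) study additive regression with an unknown dependent design. The term $Jn^{-2r}$ is familiar from this literature. Theorems 2 and 5 assume no compatibility or margin condition and no bound, uniform in $J$, on the additive function.

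The other terms have precedents for linear predictors with range $B$ under arbitrary designs. Shamir (2015) found a term $B^2/n$ for squared error. For logistic loss and samples of less than exponential size in $B$, Hazan, Koren and Levy (2014) proved lower bounds $(B/n)^{2/3}$ in one dimension and $(B/n)^{1/2}$ in two. Theorems 2 and 3 show that the first two of these obstructions persist under Conditions 1–4, with $B=J$, and that no larger one arises. Foster et al. (2018) avoid the logistic obstructions by using predictors outside the model. Theorem 3 does not apply to such predictors. Chardon, Lerasle and Mourtada (2024) remove exponential constants from the theory of the linear logistic maximum likelihood estimate under tail and margin conditions on the design.

Three ideas in the proofs are borrowed. The logistic curvature bound (13) is of the kind introduced by Bach (2010). Lemma 3 adapts the chaining argument of Srebro, Sridharan and Tewari (2010) for smooth nonnegative losses. Recovering one coefficient from the conditional randomness of one coordinate is a standard device for graphical models; see Klivans and Meka (2017). The main new steps are Lemma 2, which turns this device into a bound on the complexity of all $J$ components together, and the construction in Lemma 4.

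## 3. Proof of Theorem 1

Set $\lambda(\eta,\mu)=-b_1(\eta)\mu-b_2(\eta)$, and let primes denote derivatives in $\eta$. Then $\lambda'=b_1'(b_3-\mu)$. For $\mu\in b_3([-M,M])$ and all $\eta$,
$$c\Psi-C\le\lambda\le C\Psi,\qquad\lambda''>0,\qquad|b_1^{(k)}|+|b_2^{(k)}|\le C_k\Psi. \tag{1}$$
Also $\Psi(\eta)\ge|\eta|$, and $\Psi(\eta+u)\le3\Psi(\eta)$ for $|u|\le1$. Further,
$$\lambda''\le1\ \text{ and }\ b_1'\ge c\ \text{ in Examples 1–3};\qquad\lambda''\ge c\ \text{ in Examples 1 and 3}. \tag{2}$$

Only the probit case needs comment. The function $\log\Phi(\eta)+\eta^2/2$ differs by a constant from $\log\int_0^\infty e^{\eta t-t^2/2}dt$. Its derivatives are therefore the cumulants of a truncated normal distribution, and each is bounded for $\eta\le0$. The variance of that distribution lies in $(0,1)$ and tends to zero as $\eta\to-\infty$. For $\eta\ge0$, each derivative of $\log\Phi$ is bounded.

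Fix $j$ and write $x=(t,z)$, where $t=x_j$. Let $Z$ be the vector of the other predictors, and write $f^*(t,z)=f_j^*(t)+R(z)$. Define
$$H(t,u)=E\big[\lambda(u+R(Z),\mu(t,Z))\,g(t\mid Z)\big],\qquad A(u)=E\Psi(u+R(Z)).$$
By (1) and Condition 1,
$$cA(u)-C\le H(t,u)\le CA(u). \tag{3}$$
Let $u(t)$ be the unique minimizer of $H(t,\cdot)$. Then $f_j^*=u$ almost everywhere. Otherwise $\Lambda$ could be increased by replacing $f_j^*$ by a rational constant on a set of positive measure.

Now $\int H(t,u(t))\,dt=-\Lambda(f^*)\le-\Lambda(0)\le C$, so there is a $u_0$ with $A(u_0)\le C$. For every $t$ we have $H(t,u(t))\le H(t,u_0)\le C$, and hence $A(u(t))\le C$ by (3). Therefore
$$|u(t)-u_0|\le E|u(t)+R(Z)|+E|u_0+R(Z)|\le C.$$
Since $\int u=0$, it follows that $\|u\|_\infty\le C$. By (1), $E|f^*(X)|\le C$. Thus $|f_0^*|\le CJ$, and the first assertion follows.

For the second assertion, let $F=\partial H/\partial u$, with $u$ restricted to a fixed bounded interval containing the range of $u(\cdot)$ in its interior. On this interval $A\le C$. The functions $g(\cdot\mid z)$ and $\mu(\cdot,z)g(\cdot\mid z)$ have $\|\cdot\|_{(p)}\le C$. Hence (1) gives
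$$\|\partial_u^kF(\cdot,u)\|_{(p)}\le C_k\qquad\text{for }k\ge0.$$
Since $\Pr(|R(Z)|\le C)\ge1/2$ and $\lambda''$ is positive and continuous, $\partial_uF\ge c$. Also $F(t,u(t))=0$.

If $q=0$, then
$$c|u(t)-u(t')|\le|F(t,u(t'))-F(t',u(t'))|\le C|t-t'|^\alpha .$$
If $q\ge1$, the implicit function theorem gives $u'=-\partial_tF/\partial_uF$. Differentiating this identity $q-1$ times yields $\|u\|_{(p)}\le C$. ∎

## 4. Proof of Theorem 2

Set $L=\log n$. We may assume that $J\le n$, since otherwise $s>1$.

Divide $[0,1]$ into $N$ equal intervals. Let $\Pi_N$ be the orthogonal projection of $L^2[0,1]$ onto the piecewise polynomials of degree at most $q$. Its kernel $K_N(t,t')$ is symmetric, is bounded by $CN$, and vanishes unless $t$ and $t'$ lie in the same interval. Also $\int K_N(t,t')\,dt=1$, and $\|h-\Pi_Nh\|_\infty\le CN^{-p}$ for $h\in\mathscr H-\mathscr H$.

**Lemma 1.** *Let $t_1,\dots,t_d\in[0,1]$, let $\xi$ be a random vector with $E\xi\xi^T\preceq\operatorname{diag}(\sigma_i^2)$, and set $\sigma^2=\sum\sigma_i^2$. Then*
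$$E\sup_{\|h\|_2\le1}\Big|\sum\xi_i\,\Pi_Nh(t_i)\Big|\le C\sigma N^{1/2},\qquad E\sup_{h\in\mathscr H-\mathscr H}\Big|\sum\xi_i\,(h-\Pi_Nh)(t_i)\Big|\le C\sigma N^{1/2-p}.$$

*Proof.* The first supremum equals $\|\sum\xi_iK_N(\cdot,t_i)\|_2$, whose square has mean at most $C\sigma^2N$. For the second, write
$$h-\Pi_Nh=\sum_{l\ge0}\Pi_{2^{l+1}N}(h-\Pi_{2^lN}h)$$
and apply the first bound to each term. The series $\sum_l(2^lN)^{1/2-p}$ converges because $p>1/2$. ∎

A class $\mathscr E$ of functions *$\gamma$-shatters* the points $z_1,\dots,z_d$ if there are numbers $w_i$ such that, for every choice of signs $\tau_i$, some $e\in\mathscr E$ has $\tau_i(e(z_i)-w_i)\ge\gamma$ for all $i$. Comparing the functions for the signs $\tau$ and $-\tau$ shows that then $\gamma\sum|\xi_i|\le\sup_{\mathscr E}|\sum\xi_ie(z_i)|$ for every $\xi\in\mathbb R^d$.

Let $\Omega$ be an orthogonal projection in $\mathbb R^d$ of rank at least $d/2$, and let $\xi\sim N(0,\Omega)$. Then $E\sum|\xi_i|=c\sum\Omega_{ii}^{1/2}\ge c\operatorname{tr}\Omega$. Hence, for shattered points,
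$$c\gamma d\le E\sup_{\mathscr E}\Big|\sum_1^d\xi_ie(z_i)\Big| . \tag{4}$$

Freedman's inequality will be used in the following form [Tropp (2011)]. Suppose that a martingale of symmetric $d\times d$ matrices starts at zero, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $\sigma^2$. Then its terminal value has norm greater than $t$ with probability at most $2d\exp\{-t^2/(2\sigma^2+2Rt/3)\}$.

**Lemma 2.** *Let $g$ and $\pi$ be densities satisfying Condition 1, with $C$ in place of $M$. Let $1/n\le\delta^2\le1$, and let*
$$\mathscr E=\Big\{e\in\mathscr F-\mathscr F:\ \int\min(e^2,|e|)\,\pi\le C\delta^2\Big\}.$$
*A sample of $n$ points from $g$ has the following property with probability at least $1-n^{-6}$. If $\mathscr E$ $\gamma$-shatters $d\ge1$ of the points, then*
$$\gamma^2d\le CL^3J^{1+1/(2p)}\delta^{2-1/p}\qquad\text{or}\qquad\gamma d\le CL^{3/2}J\delta .$$

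*Proof.* Take $N=\lceil(J/\delta^2)^{1/(2p)}\rceil$. Then
$$JN^{-2p}\le\delta^2,\qquad\delta^2N\le2J,\qquad N\le2n^2. \tag{5}$$

*A reproducing formula.* Let $\pi_j(x)$ be the conditional density under $\pi$ of $x_j$ given the other coordinates, and let $\bar\pi_j$ be its marginal density. If $e$ is additive and $\int_0^1\beta=0$, integration over $x_j$ first gives
$$\int e(x)\frac{\beta(x_j)}{\pi_j(x)}\,\pi(x)\,dx=\int_0^1e_j\beta .$$
Apply this with $\beta=K_N(\cdot,z_j)-\bar\pi_j$, where $z\in[0,1]^J$, sum over $j$, and add $\int e\pi$. The result is
$$e_0+\sum_j\Pi_Ne_j(z_j)=\int e(x)\,[k_1(x,z)+k_2(x,z)]\,\pi(x)\,dx, \tag{6}$$
where
$$k_1(x,z)=\sum_j\frac{K_N(x_j,z_j)-u_j(x_j,z)}{\pi_j(x)},\qquad k_2(x,z)=1+\sum_j\frac{u_j(x_j,z)-\bar\pi_j(x_j)}{\pi_j(x)} .$$
Here $u_j(t,z)$ is the conditional mean under $g$ of $K_N(t,X_j)$, given $X_1=z_1,\dots,X_{j-1}=z_{j-1}$. By Condition 1, $|u_j|\le C$.

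*The kernel $k_1$.* For fixed $x$, $k_1(x,X)$ is a sum of $J$ martingale differences. Each is bounded by $CN$ and has conditional variance at most $CN$. By Freedman's inequality,
$$|k_1(x,X)|\le CL(\sqrt{JN}+N) \tag{7}$$
except with probability $n^{-14}$. By Fubini's theorem and Markov's inequality, there is an event of probability at least $1-n^{-6}$ on which (7) holds at each sample point for all $x$ outside a set of $\pi$-measure $n^{-7}$. Fix a sample in this event.

Each sample point $z$ then satisfies
$$\int k_1^2(x,z)\,\pi(x)\,dx\le CL^2JN. \tag{8}$$
If $N\le J$, this follows from (7) and $|k_1|\le CJN\le Cn^3$. If $N>J$, let $B$ be the number of $j$ for which $x_j$ and $z_j$ lie in the same interval. Then $|k_1|\le C(J+NB)$. The univariate and bivariate marginal densities of $\pi$ are bounded, so $\int B^2\pi\le C(J/N+J^2/N^2)$, and (8) again follows.

*The kernel $k_2$.* Let $z^1,\dots,z^d$ be shattered sample points, and set
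$$v_j(t)=\big(u_j(t,z^i)-\bar\pi_j(t)\big)_{i\le d}\in\mathbb R^d,\qquad\Gamma=\sum_j\int_0^1v_j(t)v_j(t)^T\,dt.$$
Then $|v_j|^2\le Cd$ and $\operatorname{tr}\Gamma\le CJd$. Let $\Omega$ be the projection onto the span of the eigenvectors of $\Gamma$ with eigenvalues at most $2\operatorname{tr}\Gamma/d$. It has rank at least $d/2$, and $\|\Omega\Gamma\Omega\|\le CJ$.

Let $x$ have density $\pi$, and reveal its coordinates in order. The positive semidefinite matrices $D_j=\Omega v_j(x_j)v_j(x_j)^T\Omega$ have norm at most $Cd$. By Condition 1, the sum of their successive conditional means is at most $C\Omega\Gamma\Omega$. The centered sum therefore has predictable quadratic variation of norm at most $CdJ$. Freedman's inequality gives $\|\sum D_j\|\le CL(J+d)$ outside a set of $\pi$-measure $n^{-6}$. Outside that set, since $\sum_j\pi_j(x)^{-2}\le CJ$,
$$\Big|\sum_j\frac{\Omega v_j(x_j)}{\pi_j(x)}\Big|^2\le CJ\Big\|\sum_jD_j\Big\|\le CLJ(J+d). \tag{9}$$

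*Conclusion.* Let $\xi\sim N(0,\Omega)$ and $G(x)=\sum_i\xi_i[k_1(x,z^i)+k_2(x,z^i)]$. Then $G(x)$ is a centered normal variable with standard deviation at most $Cn^4$. Its $k_2$ part has variance at most $Cn^3$ everywhere. By (8) and (9),
$$\int\operatorname{var}G(x)\,\pi(x)\,dx\le V_1^2:=CL^2(dJN+J^2).$$
By (7) and (9), outside a set of $\pi$-measure $2n^{-6}$,
$$\operatorname{var}G(x)\le V_2^2:=CL^2(dJN+dN^2+J^2).$$

Set $T=2V_2\sqrt L$. For $e\in\mathscr E$, split the cube according to whether $|e|\le1$, and split the part where $|e|>1$ according to whether $|G|\le T$. This gives
$$\Big|\int eG\pi\Big|\le C\delta\Big(\int G^2\pi\Big)^{1/2}+C\delta^2T+CJ\int_{|G|>T}|G|\,\pi .$$
The last term has mean at most $CJ(V_2n^{-2}+n^{-2})\le C\delta^2V_2$. By (5), $\delta^2N\le\delta\sqrt{2JN}$. Therefore
$$E\sup_{\mathscr E}\Big|\int eG\pi\Big|\le CL^{3/2}\delta\big(\sqrt{dJN}+J\big).$$
By Lemma 1 and (5), the remainders $e_j-\Pi_Ne_j$ contribute at most $CJ\sqrt d\,N^{1/2-p}\le C\delta\sqrt{dJN}$ to the right side of (4). Thus (4) and (6) give
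$$\gamma d\le CL^{3/2}\delta\big(\sqrt{dJN}+J\big).$$
The two alternatives in the lemma correspond to the two terms on the right. ∎

In Example 1 let $\ell(\eta,y)=(y-\eta)^2/2$, and in Examples 2 and 3 let $\ell=\lambda$. Then $\ell\ge0$ and $0\le\ell''\le1$. Write $\ell_a=\ell(a(X),Y)$, and let $P$ and $P_n$ denote expectation and sample average. Let $f^\circ$ maximize $\Lambda$ over $\mathscr F$, and write $\ell_\circ=\ell_{f^\circ}$. Set
$$\theta(t)=t^2\ \text{ in Examples 1 and 3},\qquad\theta(t)=\min(t^2,t)\ \text{ in Example 2}.$$
Then $k\theta(t)\le\theta(kt)\le k^2\theta(t)$ for $k\ge1$. Either alternative in Lemma 2 therefore implies
$$\theta(\gamma)d\le U(\delta):=CL^3\big[J^{1+1/(2p)}\delta^{2-1/p}+\theta(J\delta)\big]. \tag{10}$$

The next proof uses a covering theorem of Alon et al. (1997); see also Theorem 12.8 of Anthony and Bartlett (1999). Suppose that a class of functions on $n\ge3$ points is bounded by $B\ge\gamma$ and $(\gamma/4)$-shatters at most $d$ of the points. Then it has a $\gamma$-net in the maximum norm whose cardinality has logarithm at most $Cd\log^2(nB/\gamma)$.

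**Lemma 3.** *In Examples 1–3, assume Condition 2. Let $1/n\le s\le1$ and $\mathscr G=\{a\in\mathscr F:\Lambda(f^\circ)-\Lambda(a)\le s\}$. Suppose that $U\ge1/n$ and that, with probability at least $1-n^{-6}$, $\theta(\gamma)d\le U$ whenever $\mathscr G$ $\gamma$-shatters $d$ sample points. Then*
$$\Pr\big(\Lambda(f^\circ)-\Lambda(\hat f_n)>s\big)\le C\Big(\sqrt\kappa+\kappa+\frac1{ns}\Big),\qquad\text{where }\ \kappa=\frac{L^4U\,(P\ell_\circ+s)}{ns^2}.$$

*Proof.* Let $W=\sup_{\mathscr G}|(P_n-P)(\ell_a-\ell_\circ)|$. If $\hat f_n\notin\mathscr G$, some $a$ on the segment from $f^\circ$ to $\hat f_n$ has $P(\ell_a-\ell_\circ)=s$. By convexity, $P_n(\ell_a-\ell_\circ)\le0$. Hence
$$\Pr(\hat f_n\notin\mathscr G)\le EW/s. \tag{11}$$
Let $\epsilon_i$ be independent random signs. By symmetrization, and since $f^\circ\in\mathscr G$, we have $EW\le4E\sup_{\mathscr G}P_n\epsilon\ell_a$.

Let $\ell^\gamma(\tilde\eta,y)$ be the minimum of $\ell(\cdot,y)$ on $[\tilde\eta-\gamma,\tilde\eta+\gamma]$. If $|\eta-\tilde\eta|\le\gamma$, convexity gives
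$$0\le\ell(\eta,y)-\ell^\gamma(\tilde\eta,y)\le\min\{\ell(\eta,y),\ 2\gamma|\ell'(\eta,y)|\}.$$
Now $(\ell')^2\le2\ell$, and in Example 2 also $|\ell'|\le1$. Consequently
$$[\ell(\eta,y)-\ell^\gamma(\tilde\eta,y)]^2\le8\theta(\gamma)\,\ell(\eta,y). \tag{12}$$

Condition on a sample for which the shattering bound holds, and set $Q=\sup_{\mathscr G}P_n\ell_a$. Let $\gamma_k=3MJ2^{-k}$ for $k=0,1,\dots$, stopping at the first value not exceeding $1/n$. There are at most $CL$ levels. At level $0$ use the net $\{0\}$. At level $k\ge1$ use a $\gamma_k$-net of $\mathscr G$ on the sample whose cardinality has logarithm at most $CL^2U/\theta(\gamma_k)$.

Approximate the vector of losses of $a\in\mathscr G$ at level $k$ by applying $\ell^{\gamma_k}$ to a nearest element of the net. By (12), the approximations at levels $k-1$ and $k$ differ by a vector of squared length at most $C\theta(\gamma_k)nQ$. The logarithm of the number of such differences is at most $CL^2U/\theta(\gamma_k)$. The sub-Gaussian maximal inequality bounds the contribution of this level by $CL\sqrt{QU/n}$. The level $0$ term has mean zero. The final remainder is at most $C\sqrt Q/n$, by (12). Thus
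$$E_\epsilon\sup_{\mathscr G}P_n\epsilon\ell_a\le CL^2\sqrt{QU/n}.$$

Since $|\ell_a-\ell_\circ|\le CJ(J+|Y|)$, the Schwarz inequality shows that the exceptional samples contribute at most $CJ^2n^{-3}\le C/n$. Also $EQ\le P\ell_\circ+s+EW$. Hence
$$EW\le CL^2\sqrt{U(P\ell_\circ+s+EW)/n}+C/n .$$
Solving this inequality and using (11) proves the lemma. ∎

**Proof of Theorem 2.** Let $a\in\mathscr F$ and $e=a-f^\circ$. The derivative of $\Lambda$ at $f^\circ$ in the direction $e$ is nonpositive. In Examples 1 and 3, (2) therefore gives $\Lambda(f^\circ)-\Lambda(a)\ge c\int e^2g$. In these cases take $\pi=g$.

In Example 2 set
$$\omega=Ee^{-|f^\circ(X)|},\qquad\pi=e^{-|f^\circ|}g/\omega .$$
The components of $f^\circ$ are bounded by $M$, so $\pi$ satisfies Condition 1 with constant $Me^{2M}$. Since $\ell''(\eta+u,y)\ge e^{-|\eta|-|u|}/4$, integrating twice gives
$$\Lambda(f^\circ)-\Lambda(a)\ge c\,\omega\int\min(e^2,|e|)\,\pi . \tag{13}$$
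Under Condition 3, (1) and $\Lambda(f^\circ)\ge\Lambda(0)$ imply $E|f^\circ(X)|\le C$. Hence $\omega\ge c$ by Jensen's inequality.

In all three examples, then, Lemma 2 applies to $\mathscr G-f^\circ$ with $\delta^2=s$. Also $P\ell_\circ\le P\ell_0\le C$. By (10), Lemma 3 holds with
$$\kappa\le\frac{CL^8}{n}\Big[\Big(\frac Js\Big)^{1+1/(2p)}+\frac{\theta(J\sqrt s)}{s^2}\Big]. \tag{14}$$
The second term in brackets is $J^2/s$ in Examples 1 and 3, and $\min(J^2/s,\ J/s^{3/2})$ in Example 2. For $s\ge C_\varepsilon L^8\rho(n,J)$ with $C_\varepsilon\ge1$, both $\kappa$ and $1/(ns)$ are at most $C/C_\varepsilon$. Since $f^\circ=f^*$ under Condition 4, the first assertion follows.

For the second, $e_j$ is bounded by $2M$ and has integral zero. Hence, for every real $u$,
$$\int_0^1\min\{(u+e_j)^2,|u+e_j|\}\ge c\int_0^1e_j^2 .$$
Conditioning on the other coordinates gives $\int\min(e^2,|e|)\,\pi\ge c\int_0^1e_j^2$. ∎

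## 5. Proof of Theorem 3

Call a positive function on the cube *tame* if each of its sections $h$ satisfies $\|h\|_{(p)}\le C\inf h$. Positive linear combinations of tame functions are tame, and so is the product of two. If $G_1\le CG_2$ and both are tame, the sections of $G_1/G_2$ have $\|\cdot\|_{(p)}\le C$.

Each distribution constructed below has a tame density $g$ and a mean function with $|\mu-b_3(0)|\le3/8$ whose sections have $\|\cdot\|_{(p)}\le C$. Given $X=x$, the response is drawn from the member of the exponential family with mean $\mu(x)$. The constants in these constructions do not depend on $M$. By Theorem 1, the distributions satisfy Conditions 1–4 for $M\ge M_0$. Two of them with the same $g$ and with mean functions $\mu$ and $\tilde\mu$ have Kullback–Leibler divergence at most $CE(\mu-\tilde\mu)^2$.

The usual two-point argument will be used [Tsybakov (2009), Chapter 2]. Suppose that no $a\in\mathscr A$ has $\Delta(a)<s$ under both of two distributions, and that the laws of the sample are within $1/2$ in total variation. Then every estimate has $\Pr(\Delta\ge s)\ge1/4$ under one of them.

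In Examples 1–3, $\lambda''\le1$. Optimizing over $t$ in $\Lambda(a+th)\le\Lambda(f^*)$ therefore gives
$$|E[\lambda'(a,\mu)h]|\le\big(2\Delta(a)\,Eh^2\big)^{1/2}\qquad\text{for }a,h\in\mathscr A. \tag{15}$$

The next lemma supplies three tame densities. Under $\pi$ the sum of the predictors varies only by a bounded amount. Any additive function that responds to this variation has means under $Q_+$ and $Q_-$ that differ by an amount of order $J$.

**Lemma 4.** *Let $J\ge5$, $S(x)=\sum_j(x_j-\frac12)$ and $\sigma=\tanh S$. Let $\pi$ be the density on the cube proportional to $\operatorname{sech}S$. Then $\pi$ is tame, $\int e^{|S|/2}\pi\le C$ and $\int S\sigma\pi\ge c$. The integral of $\sigma\pi$ over all coordinates but one is a function $\beta$ with $|\beta|\le C/J$. There are a constant $c_*>0$ and tame densities $Q_+$ and $Q_-$, invariant under permutations of the coordinates, such that*
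$$\int aQ_\pm=\int a\pi\pm c_*J\int a\sigma\pi\qquad\text{for all }a\in\mathscr A. \tag{16}$$

*Proof.* Let $\psi=\operatorname{sech}$. Then $|\psi^{(k)}|\le C_k\psi$, so $\pi$ is tame. So is its univariate marginal density $\bar\pi$.

Let $p_m$ be the density of a sum of $m\ge4$ independent variables uniform on $[-\frac12,\frac12]$. Its characteristic function is bounded in modulus by $(1+ct^2)^{-m/2}$. Fourier inversion gives $p_m\le Cm^{-1/2}$ and $|p_m''|\le Cm^{-3/2}$. Since $p_m$ is even, $|p_m'(u)|\le Cm^{-3/2}|u|$. The local limit theorem gives $p_m\ge cm^{-1/2}$ on $[-1,1]$.

The normalizing constant $A=\int\psi p_J$ therefore lies between $cJ^{-1/2}$ and $CJ^{-1/2}$. Under $\pi$, the density of $S$ is at most $C\psi$ and is at least $c$ on $[-1,1]$. This proves the two moment bounds.

Since $\sigma\pi=-\psi'(S)/A$, integration by parts gives
$$\beta(t)=A^{-1}\int\psi\big(t-\tfrac12+u\big)\,p_{J-1}'(u)\,du .$$
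Hence $|\beta^{(k)}|\le C_k/J$ for all $k\ge0$. By symmetry, $\int\beta=0$. For small $c_*$, the functions $\bar\pi\pm c_*J\beta$ are tame densities on $[0,1]$. Let $Q_\pm$ be their $J$-fold products. The integral of an additive function depends only on the univariate marginals, so (16) holds. ∎

For $0\le m\le1/2$, let $\mathbb P_m$ be the distribution with
$$g_m=(1-m)\pi+\tfrac m2(Q_++Q_-),\qquad\mu=b_3(0)+\sigma/4 .$$
Let $\Delta_m$ be its error function, and set $R_m(a)=\int[\lambda(a,\mu)-\lambda(0,\mu)]\,g_m$. Then $\Delta_m=R_m-\min R_m$. By (1),
$$\Delta_m(a)\ge R_m(a)\ge c\int\Psi(a)g_m-C. \tag{17}$$

**Lemma 5.** *In each of Examples 1–5 there are positive constants $c_0$, $c_1$ and $J_0$ with the following property. If $J\ge J_0$, $m\max\{\Psi(J),\Psi(-J)\}\le c_1$ and $\Delta_m(a)\le c_0$, then*
$$\int\Psi(a)\pi\le C,\qquad\int a\sigma\pi\ge c,\qquad\int aQ_+\ge cJ,\qquad\int aQ_-\le-cJ .$$

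*Proof.* The derivative of $R_0(tS)$ at $t=0$ is $-\frac14b_1'(0)\int S\sigma\pi\le-c$. For $0\le t\le1/4$ its second derivative is at most $C\int S^2\Psi(tS)\pi\le C$. Hence there are constants $t_0\in(0,1/4]$ and $c_0\in(0,1)$ with $R_0(t_0S)\le-4c_0$.

If $c_1$ is small, then $R_m(t_0S)\le-3c_0$, and so $R_m(a)\le-2c_0$. The integrand of $R_m$ is bounded below, so for small $c_1$ this implies $R_0(a)\le-c_0$. The first conclusion now follows from (17). The second follows because, by convexity, $R_0(a)\ge-\frac14b_1'(0)\int a\sigma\pi$. The last two follow from (16) when $J$ is large. ∎

**The term $Jn^{-2r}$.** Let $X$ be uniform. Let $\phi\ne0$ be a smooth function with compact support in $(0,1)$ and integral zero. For a small constant $c_2$ set
$$N=32\lceil n^{1/(2p+1)}\rceil,\qquad A=c_2\min(N^{-p},J^{-1/2}),\qquad\tau^2=JA^2 .$$
For $\vartheta\in\{-1,1\}^{JN}$ let
$$u_\vartheta(x)=A\sum_{j=1}^J\sum_{\nu=1}^N\vartheta_{j\nu}\,\phi(Nx_j-\nu+1),\qquad\mu_\vartheta=b_3(0)+\tfrac14\tanh u_\vartheta .$$
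By the Varshamov–Gilbert lemma there are at least $2^{JN/8}$ sign vectors at mutual Hamming distance at least $JN/8$. Let $u$ and $\tilde u$ correspond to two of them, and set $h=u-\tilde u$. Then $c\tau^2\le Eh^2\le C\tau^2$. By independence of the predictors, $Eu^4+E\tilde u^4\le C\tau^4$. Since $\tanh't\ge1-t^2$ and $\tau\le c_2$,
$$E[(\tanh u-\tanh\tilde u)h]\ge Eh^2-E[h^2(u^2+\tilde u^2)]\ge c\tau^2 .$$

Suppose that $\Delta(a)\le s$ under both distributions. Subtract the two instances of (15). Because $(\mu-\tilde\mu)h\ge0$ and $b_1'\ge c$,
$$c\tau^2\le E[b_1'(a)(\mu-\tilde\mu)h]\le C\tau\sqrt s .$$
Thus $s\ge c\tau^2$. The divergences between the laws of the sample are at most $Cn\tau^2\le Cc_2^2JN$. For small $c_2$, Fano's inequality shows that under one of the distributions the error is at least $c\min(1,Jn^{-2r})$ with probability at least $1/4$.

This proves the theorem when $J$ is bounded or $J>n/64$. Assume from now on that $J$ is large and $J\le n/64$.

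**The second term in Examples 1 and 3.** Let $m=c_1/(2+2J^2)$ and $\tilde m=m+\eta$, where $\eta=c_3\min(m,\sqrt{m/n})$ and $c_3$ is small. The chi-square divergence of $\mathbb P_{\tilde m}$ from $\mathbb P_m$ is at most that between the mixing indicators, which is at most $2\eta^2/m\le2c_3^2/n$. The laws of the sample are therefore within $1/2$ in total variation.

Suppose that $\Delta_m(a)$ and $\Delta_{\tilde m}(a)$ are both at most $s\le c_0$. By (17), $\int a^2g_m$ and $\int a^2g_{\tilde m}$ are at most $C$. Apply (15) with $h=a$ to both distributions and subtract:
$$\eta\,\Big|\int\lambda'(a,\mu)\,a\,\big[\tfrac12(Q_++Q_-)-\pi\big]\Big|\le C\sqrt s .$$
By (2), $ca^2-C\le\lambda'(a,\mu)a\le C(1+a^2)$. By Lemma 5 and Jensen's inequality, the integral is at least $cJ^2-C$. Hence $s\ge c\eta^2J^4\ge c\min(1,J^2/n)$, and the two-point argument applies.

**The second term in Example 2.** For a large constant $C_1$ let
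$$J_1=\big\lceil\max\{C_1\log J,\ (J^4/n)^{1/3}\}\big\rceil .$$
Then $J_0\le J_1\le J/2$. Write $x=(x',x'')$, where $x'$ consists of the first $J_1$ coordinates.

On these coordinates take $\mathbb P_m$ with $m=c_1/(1+J_1)$. Denote its density, mean function and best additive approximation by $g^\dagger$, $\mu^\dagger$ and $f^\dagger$. By Lemma 5, the mean of $f^\dagger$ under $Q_+$ is at least $2c_4J_1$ for a constant $c_4>0$. By Theorem 1, $|f^\dagger|\le CJ_1$. With $T=c_4J_1$, the set $\{f^\dagger\ge T\}$ thus has $Q_+$-measure at least $c$. Put
$$\chi(x')=b_3(f^\dagger(x')-T),\qquad\bar\chi=\int\chi g^\dagger\ge c/J_1 .$$
By Theorem 1, $\chi$ and $1-\chi$ are tame.

Now let $S$, $\pi$ and $Q_\pm$ refer to the remaining $J-J_1$ coordinates. Define
$$G=(1-\chi)\pi+\tfrac12\chi\,(Q_++Q_-),\qquad g=g^\dagger G,\qquad\zeta=\frac{\chi\,(Q_+-Q_-)}{2G}.$$
Then $|\zeta|\le1$ and $E\zeta^2\le E|\zeta|\le\bar\chi$. By (16), $E\zeta S\ge c\bar\chi J$.

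Consider the two distributions with density $g$ and mean functions $\mu^\dagger\pm\eta\zeta$, where $\eta=c_5/\sqrt{n\bar\chi}$. For small $c_5$ we have $\eta\le1/8$, and the laws of the sample are within $1/2$ in total variation. Their expected log-likelihoods are
$$\Lambda_\pm(a)=\Lambda^\dagger(a)\pm\eta E\zeta a,$$
where $\Lambda^\dagger$ corresponds to $g$ and $\mu^\dagger$.

The densities $\pi$ and $(Q_++Q_-)/2$ have the same univariate marginals. Under $g$, each single coordinate of $x''$ is therefore independent of $x'$. It follows that $\mu^\dagger-b_3(f^\dagger)$ is orthogonal to every additive function of all $J$ coordinates, so $f^\dagger$ maximizes $\Lambda^\dagger$. For all $a,h\in\mathscr A$,
$$
\begin{aligned}
\Delta_+(a)+\Delta_-(a)&\ge\Lambda_+(f^\dagger+h)+\Lambda_-(f^\dagger-h)-2\Lambda^\dagger(f^\dagger)\\
&\ge2\eta E\zeta h-E\Big[h^2\sup_{|u|\le|h|}b_3'(f^\dagger+u)\Big].
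\end{aligned}\tag{18}
$$

Take $h=tS$ with $t=c_6J/\sqrt{nJ_1}$. The first term on the right of (18) is at least $ctJ/\sqrt{nJ_1}$. In the second term, the part of $G$ containing $\pi$ contributes at most $Ct^2$. Since $\chi\le e^{f^\dagger-T}$, $b_3'(u)\le e^{-|u|}$ and $|S|\le J$, the rest contributes at most $t^2J^2e^{tJ-T}$.

Because $J_1^3\ge J^4/n$, we have $tJ\le c_6J_1\le T/2$ for small $c_6$. If $C_1\ge4/c_4$, then $J^2e^{-T/2}\le1$. The second term is thus at most $Ct^2$. For small $c_6$,
$$\Delta_+(a)+\Delta_-(a)\ge\frac{cJ^2}{nJ_1}\ge c\min\Big\{\frac{J^2}{n\log n},\ \Big(\frac Jn\Big)^{2/3}\Big\}.$$
The two-point argument completes the proof of Theorem 3. ∎

## 6. Proof of Theorem 4

(i) For $|\eta|\le3MJ$ we have $\lambda''(\eta,\mu(x))\ge e^{-CJ}$ and $|\lambda'(\eta,y)|\le e^{CJ}(1+|y|)$. Also $g\ge M^{-J}$. Hence, if $a\in\mathscr F$ has $\Delta(a)\le s$, then $h=a-f^*$ satisfies
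$$h_0^2+\sum_j\int_0^1h_j^2\le e^{CJ}s.$$
Inequality (11) remains valid with $\ell=\lambda$. Symmetrization and the contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] give
$$EW\le e^{CJ}E\sup_h|P_n\,\epsilon(1+|Y|)h(X)|.$$
Apply Lemma 1 to each component, conditionally on the sample, with $\xi_i=\epsilon_i(1+|Y_i|)$ and $N=\lceil n^{1/(2p+1)}\rceil$. By Condition 2,
$$EW\le e^{CJ}n^{-1/2}\big(\sqrt{sN}+N^{1/2-p}\big)\le e^{CJ}\big(\sqrt s\,n^{-r}+n^{-2r}\big).$$
The result follows from (11).

(ii) By making $c$ small we may assume that $J\ge J_0$. Compare $\mathbb P_0$ with $\mathbb P_m$, where $m=1/(2n)$. The laws of the sample are within $nm=1/2$ in total variation.

If $\Delta_0(a)\le c_0$, Lemma 5 and Jensen's inequality give $\int\Psi(a)(Q_++Q_-)\ge e^{cJ}$. By (17), $\Delta_m(a)\ge ce^{cJ}/n-C$. This exceeds one if $n\le c'e^{c'J}$ for a small constant $c'$. The first assertion follows from the two-point argument.

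Let $f^0$ and $f^m$ be the best additive approximations under the two distributions. By Lemma 5, $\int f^0\sigma\pi\ge c$. By (17), $\int\Psi(f^m)g_m\le C$, so $|\int f^m\pi|\le C$. Jensen's inequality gives $\int f^mQ_+\le\log(Cn)$ in Example 4, and $\int f^mQ_-\ge-\log(Cn)$ in Example 5. In either case (16) yields $\int f^m\sigma\pi\le C\log(Cn)/J$.

Both distributions are invariant under permutations of the predictors, so each of $f^0$ and $f^m$ has $J$ equal components. For small $c'$ it follows that
$$c\le\int(f^0-f^m)\sigma\pi=J\int_0^1(f_1^0-f_1^m)\beta\le C\int_0^1|f_1^0-f_1^m| .$$
The two-point argument now gives the second assertion. ∎

## 7. Proof of Theorem 5

Without Condition 3, the factor $\omega$ in (13) can be exponentially small. The next lemma shows that the expected loss is then small as well.

**Lemma 6.** *In Example 2, $P\ell_\circ\le\omega(1+\log(1/\omega))$.*

*Proof.* Let $V=(2Y-1)f^\circ(X)$, so that $\ell_\circ=\log(1+e^{-V})$. Since $tf^\circ\in\mathscr F$ for $0\le t\le1$, the derivative of $E\log(1+e^{-tV})$ at $t=1$ is nonpositive. That is, $E[V/(1+e^V)]\ge0$. Hence
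$$P\ell_\circ\le E\big[\log(1+e^{-V})+V/(1+e^V)\big].$$
The quantity in brackets is the entropy of a Bernoulli variable with mean $b_3(V)$. It is even in $V$ and at most $(1+|V|)e^{-|V|}$. The function $w(1+\log(1/w))$ is concave, so Jensen's inequality applied to $w=e^{-|V|}$ gives the result. ∎

**Lemma 7.** *If $\mathscr F$ $\gamma$-shatters $d$ points of the cube, then*
$$\min(\gamma^2,\gamma)\,d\le C\big(J^{3/2}+J^{1+1/(2p)}\big).$$

*Proof.* If $d=1$, then $\gamma\le3MJ$. Let $D=1+J(q+1)$. If $2\le d<2D$, use (4) with $\Omega$ the projection orthogonal to the constant vectors. Lemma 1 with $N=1$ gives $\gamma d\le CJ\sqrt d\le CJ^{3/2}$.

If $d\ge2D$, let $N=\lfloor d/(2D)\rfloor$. The additive piecewise polynomials on $N$ intervals form a space of dimension at most $DN\le d/2$. Let $\Omega$ project onto the orthogonal complement of their vectors of values. By (4) and Lemma 1, $\gamma d\le CJ\sqrt d\,N^{1/2-p}$. Since $JN\le d\le CJN$, it follows that
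$$\gamma\le C\sqrt J\,N^{-p}\le C\sqrt J,\qquad d\le CJ^{1+1/(2p)}\gamma^{-1/p}.$$
For $\gamma\le1$ this gives $\gamma^2d\le CJ^{1+1/(2p)}$. For $1\le\gamma\le C\sqrt J$, the resulting bound on $\gamma d$ is largest at one of the endpoints, where it is $CJ^{1+1/(2p)}$ or $CJ^{3/2}$. ∎

**Proof of Theorem 5.** Neither (13) nor Lemmas 2 and 3 use Conditions 3 and 4.

Suppose first that $\omega\ge s$. By (13), Lemma 2 applies with $\delta^2=s/\omega$. By Lemma 6, $P\ell_\circ+s\le CL\omega$. Since $\omega\le1$,
$$\omega\,\delta^{2-1/p}\le s^{1-1/(2p)},\qquad\omega\,\theta(J\delta)\le\theta(J\sqrt s).$$
Hence (14) holds, and the proof ends as for Theorem 2.

Suppose instead that $\omega<s$. By Lemma 6, $P\ell_\circ+s\le CLs$. By Lemma 7, Lemma 3 applies with
$$\kappa\le CL^5\big(J^{3/2}+J^{1+1/(2p)}\big)/(ns).$$
Now $Jn^{-2r}\le1$, so
$$J^{1+1/(2p)}/n=(Jn^{-2r})^{1+1/(2p)}\le Jn^{-2r}.$$
Thus $\kappa\le C/C_\varepsilon$, and the theorem follows. ∎
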